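# At weak noise the best SCAD estimator lies outside the replica symmetric phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares with the smoothly clipped absolute deviation (SCAD) penalty, an i.i.d. Gaussian design, a Bernoulli–Gaussian signal of density $\rho<1$, and $\alpha>\rho$ measurements per unknown. Obuchi and Sakata proposed that the tuning with the smallest mean squared error always lies in the replica symmetric (RS) phase. We prove that this fails for every $\alpha>\rho$ once the noise is weak enough. Our three results concern the limit of large dimension followed by weak noise.

First, we compute the error in excess of that of an oracle knowing the support. In explicit units, and with $Q=1-\rho/\alpha$, its best value is $\frac13+Q$ for solutions of the RS equations and $\frac13+(Q-\frac12)_+$ for global minimisers. Suitable local minimisers reach $\frac13$, which is Bayes optimal. In a joint sparse limit the excess dominates the error, and the best RS tuning has four times the Bayes error.

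Second, for amplitudes of the optimal order, we locate a transition at the switching parameter $a_c=1+1/Q$. Above it there is exactly one stationary point near the signal. Below it there are exponentially many local minima, whose number we determine to leading exponential order for sufficiently large amplitudes. Every tuning whose global minimiser beats the RS bound by a fixed margin lies below $a_c$.

Third, below $a_c$ and for amplitudes just above the optimal one, the approximate cross-validation formula of Obuchi and Sakata is accurate enough to resolve the gain.

## 1. Introduction

Nonconvex penalties such as SCAD [2] and the minimax concave penalty (MCP) [3] remove the bias that the LASSO puts on large coefficients. The price is an objective that may have many local minima. A user therefore needs to know whether the most accurate tuning can be found where the solution is unique.

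Obuchi and Sakata [1], following [4], examined this question by the replica method. They divided the plane of SCAD parameters into an RS phase and a phase with replica symmetry breaking (RSB), separated by the de Almeida–Thouless (AT) line. In every diagram they computed, the smallest error lay on the RS side. They proposed that this is always so, and based on it a tuning procedure that discards the RSB region. They also pointed out that an RS calculation cannot exclude a better point inside that region.

Later rigorous work does not decide the matter. Vilucchio et al. [5] prove RS formulas for nonconvex models when the effective one-dimensional problem is convex and the AT condition holds; see also [6]. Celentano and Montanari [7] determine limits of convex penalties. The general theory of concave regularisation [3, 8, 9] gives rates and uniqueness under restricted eigenvalue conditions, but not the constants needed to compare tunings when the sparsity is proportional to the dimension. The first-order Bayes error at weak noise is studied in [10], and second-order expansions for convex bridge penalties in [11]. Zheng et al. [12] predicted an advantage for discontinuous thresholding at weak noise, using state evolution and the RS assumption. The present question requires the error of the actual minimiser where that assumption fails.

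We determine this error at weak noise, in the model of [1]. The key results are as follows.

1. The optimal SCAD tuning has a strictly smaller error than every solution of the RS equations, whatever the tuning used in those equations. The gain is computed exactly to leading order.
2. The objective at the optimal tuning has exponentially many local minima. Near the signal, multiplicity sets in at an explicit value of the switching parameter.
3. Some SCAD local minimisers in this region match the Bayes error to second order. No tuning in the RS phase does.

The proofs use no replica assumption. We eliminate the large coefficients exactly and show that the remaining ones decouple, with curvature $Q=1-\rho/\alpha$. This applies the sparse eigenvalue method of [3, 8, 13] to a Schur complement. To count local minima, we realise them as global minimisers of auxiliary problems with coordinate-dependent penalties.

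Section 2 fixes the setting, and section 3 states the results. Section 4 contains their derivation. Section 5 treats cross-validation, and section 6 concludes.

## 2. Problem settings

We observe $y=Ax^0+\Delta\in\mathbb R^M$. The entries of $A\in\mathbb R^{M\times N}$ are i.i.d. $\mathcal N(0,1/M)$, those of $\Delta$ are i.i.d. $\mathcal N(0,\sigma^2)$, and those of $x^0$ are i.i.d. with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The three are independent, and $M/N\to\alpha$. Any other signal variance reduces to this one by rescaling. The objective is

$$H(x)=\tfrac12\|y-Ax\|^2+\sum_{i=1}^N J(x_i).$$

An *estimator* is a measurable function of $(y,A)$.

### 2.1. The weak-noise limit

Fix $\alpha>0$ and $\bar\rho<\min(\alpha,1)$, and let $0<\rho\le\bar\rho$. Put

$$Q=1-\frac\rho\alpha,\qquad \tau=\frac{\sigma}{\sqrt Q},\qquad t=\sqrt{2\log\frac1{\rho\tau}},\qquad \theta=\tau t,\qquad \Lambda=\sqrt{\frac2\pi}\,\frac{\rho\,\theta^3}{Q}.$$

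Least squares on the true support has limiting mean squared error $\rho\tau^2$. We measure performance by the normalised excess

$$\mathcal E(x)=\frac{N^{-1}\|x-x^0\|^2-\rho\tau^2}{\Lambda}.$$

The theorems involve arbitrary constants $\xi\in(0,\frac1{10}]$ and $K\ge2$. A statement holds **at weak noise** if there is $s=s(\alpha,\bar\rho,\xi,K)>0$ with the following property: for every fixed $(\rho,\sigma)$ with $\sigma\le s$ and $\theta\le s$, it holds with probability tending to one as $N\to\infty$. For fixed $\rho$ this simply means that $\sigma$ is small. The definition also allows $\rho\to0$.

### 2.2. SCAD regularisation

The SCAD penalty with amplitude $\lambda>0$ and switching parameter $a>1$ is even, vanishes at zero, and satisfies

$$J'(u)=\min\Big\{\lambda,\ \frac{(a\lambda-u)_+}{a-1}\Big\}\qquad(u>0).$$

We include the LASSO as $a=\infty$.

It is useful to embed SCAD in a larger family. Write $\ell=\lambda/Q=\kappa\theta$. For $0\le p\le q$, let $J'$ equal $\lambda$ on $(0,p\ell)$, fall linearly to zero at $q\ell$, and vanish beyond. The maximum of $J$ is then $J_\infty=\lambda\ell(p+q)/2$. SCAD is the case $(p,q)=(Q,aQ)$, MCP is $(0,aQ)$, and capped $\ell_1$ is $p=q$. We call the penalty *admissible* if $\kappa,q\in[1/K,K]$.

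The objective is piecewise quadratic on finitely many polyhedra and bounded below, so it attains its minimum. Put $g=A^\top(y-Ax)$. A point $x$ is *stationary* if $g_i=J'(x_i)$ whenever $x_i\ne0$, and $|g_i|\le\lambda$ whenever $x_i=0$. Local minimisers are stationary. At a stationary point,

$$|g_i|\le\lambda,\qquad g_ix_i\ge0,\qquad |g_i|\ge\lambda\Big(1-\frac{|x_i|}{q\ell}\Big)\ \text{ if }x_i\neq0. \tag{1}$$

The relevant one-dimensional problem is the minimisation of

$$\varphi_w(u)=\frac Q2(u-w)^2+J(u).$$

Its minimiser is the nondecreasing function $\eta(w)=w-\operatorname{sgn}(w)\,\ell\,\psi(|w|/\ell)$, where $\psi$ is as follows.

If $q-p>1$, then $\varphi_w$ is strictly convex and

$$\psi(v)=\min\Big\{v,\ 1,\ \frac{(q-v)_+}{q-p-1}\Big\}.$$

In this case we set $z=1+p$.

If $q-p\le1$, then $\varphi_w$ is concave on $[p\ell,q\ell]$, so a minimiser can be found outside the interior of this interval and of its mirror image. Hence $\min\varphi_w=\min\{\mathrm{Hub}(w),J_\infty\}$, where $\mathrm{Hub}(w)=\min_u\{\frac Q2(u-w)^2+\lambda|u|\}$. Solving $\mathrm{Hub}(z\ell)=J_\infty$ gives

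$$\psi(v)=\min(v,1)\,\mathbf 1\{v<z\},\qquad z=\begin{cases}\sqrt{p+q},&p+q\le1,\\ (1+p+q)/2,&p+q\ge1.\end{cases}$$

Thus $\eta$ jumps from soft thresholding to the identity at $z\ell$.

In both cases $\eta$ vanishes on $(-k\theta,k\theta)$, where $k=\kappa\min(1,z)$. Direct integration gives

$$\int_{\mathbb R}(\eta(w)-w)^2\,dw=2\theta^3k^3c,\qquad c=\begin{cases}\frac13+(z-1)_+,&q-p\le1,\\ (2p+q)/3,&q-p\ge1.\end{cases} \tag{2}$$

For SCAD the two cases meet at $a_c=1+1/Q$, and

$$c(a)=\begin{cases}\frac13+\frac12\big((a+1)Q-1\big)_+,&1<a\le a_c,\\ (a+2)Q/3,&a\ge a_c.\end{cases} \tag{3}$$

This function is continuous and nondecreasing, with $c(a_c)=\frac13+Q$. For the LASSO we put $k=\kappa$ and $c=\infty$.

### 2.3. Equations of state

Let $X$ have the signal law, let $Z$ be an independent standard Gaussian, and put $W=X+\tilde\tau Z$. Let $\tilde\eta(w)$ minimise $\frac{\tilde Q}2(u-w)^2+J(u)$ for the SCAD penalty, with $\tilde Q>0$. After the substitution $\tilde\chi=\tilde Q^2\tilde\tau^2$, the RS equations of [1] read

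$$r=\mathbb E(\tilde\eta(W)-X)^2,\qquad \tilde\tau^2=\sigma^2+\frac r\alpha,\qquad \tilde Q=1-\frac{\mathbb E[Z\tilde\eta(W)]}{\alpha\tilde\tau},\qquad \tilde Q\ge\frac1{a-1}. \tag{4}$$

The predicted mean squared error is $r$, and the AT condition is $\mathbb E\,\tilde\eta'(W)^2<\alpha$. The inequality in (4) is the existence condition of [1]. Without it $\tilde\eta$ has a jump and the AT condition fails.

A tuning belongs to the *RS phase* if the limiting error of the global minimiser is given by a solution of (4) satisfying the AT condition. We write $\mathcal E_{\rm RS}=(r-\rho\tau^2)/\Lambda$.

## 3. Macroscopic analysis

### 3.1. The error on both sides of the transition

**Theorem 1.** *The following hold at weak noise.*

*(a) Let the penalty be admissible with $k\ge1+\xi$, and let the estimator $\hat x$ be a global minimiser. Then $|\mathcal E(\hat x)-k^3c|\le\xi$.*

*(b) Let the SCAD parameters $\lambda\in(0,\infty)$ and $a\in(1,\infty]$ be chosen in any measurable way from the data. Let the estimator $\hat x$ be a global minimiser or, when $a\ge a_c$, any stationary point. Then*

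$$\mathcal E(\hat x)\ge\min\{K,\ \max(k,1)^3c(a)\}-\xi .$$

*If $k\le1-\xi$, then $\mathcal E(\hat x)\ge K$.*

**Theorem 2.** *The following hold at weak noise.*

*(a) For all $\lambda$ and $a$, every solution of (4) has $\mathcal E_{\rm RS}\ge\frac13+Q-\xi$.*

*(b) If $a_c+\xi\le a\le K$ and $1+\xi\le\kappa\le K$, then (4) has a solution satisfying the AT condition, with $|\mathcal E_{\rm RS}-\kappa^3c(a)|\le\xi$.*

*(c) Every sequence of estimators satisfies $\liminf_{N}\mathbb E\,\mathcal E(\hat x)\ge\frac13-\xi$.*

### 3.2. Phase diagram

Let $\mathcal B=\{x:\|x-x^0\|^2\le\beta\theta^2N\}$, where $\beta=\beta(\alpha,\bar\rho,\xi,K)>0$ is a small constant fixed in the proof. Since $\theta/\tau\to\infty$, this ball is large compared with the oracle error. Put

$$\Sigma=\sqrt{2/\pi}\;\rho\,\lambda\,(a_c-a)\log2 .$$

**Theorem 3.** *At weak noise, the following hold simultaneously for all SCAD parameters with $0.9\le\kappa\le K$ and $1<a\le K$.*

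*(a) If $a\ge a_c+\xi$, then $\mathcal B$ contains exactly one stationary point, and it is the unique global minimiser.*

*(b) If $a\le a_c-\xi$, the number $\mathcal N$ of local minimisers in $\mathcal B$ satisfies $N^{-1}\log\mathcal N\ge(1-\xi)\Sigma$. If also $\kappa\min(1,aQ)\ge1+\xi$, then $N^{-1}\log\mathcal N\le(1+\xi)\Sigma$.*

*(c) If $aQ+\xi\le z\le1+Q-\xi$, then every global minimiser for the capped $\ell_1$ penalty with the same $\lambda$ and with jump at $z\ell$ is a local minimiser for SCAD.*

For the example $(\alpha,\rho)=(0.5,0.2)$ of [1], $a_c=8/3$. This is consistent with the re-entrant RS window observed there at $a=2.8$.

### 3.3. The optimal tuning

**Corollary 4.** *At weak noise, the best normalised excess in each class below is within $\xi$ of the value shown.*

| Class | Best excess |
|---|---|
| Solutions of (4), or SCAD stationary points with $a\ge a_c$ | $\frac13+Q$ |
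| SCAD global minimisers, all $(\lambda,a)$ | $\frac13+(Q-\frac12)_+$ |
| SCAD local minimisers, or all estimators | $\frac13$ |

*Here stationary points and minimisers are selected by an estimator, and "best" refers to bounds holding with probability tending to one.*

*Moreover, at any tuning whose global minimiser has $\mathcal E\le\frac13+Q-\xi$, the objective has exponentially many local minima, and no solution of (4) predicts an error this small. In particular, optimal tunings lie outside the RS phase.*

*Proof.* We apply the theorems with a smaller $\xi$ and a larger $K$.

The first two rows follow from Theorems 1 and 2(a, b). The bounds are approached with $k$ slightly above $1$, and with $a$ slightly above $a_c$ or slightly above $1$ respectively.

For the third row, take $a$ slightly above $1$ and $z$ slightly above $\max(1,aQ)$. Theorems 3(c) and 1(a) give a local minimiser with excess close to $\frac13$. An estimator doing better by a fixed margin could be projected onto the ball of radius $2\sqrt N$ about the origin, and would then contradict Theorem 2(c).

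Finally, suppose that $\mathcal E\le\frac13+Q-\xi$. Theorem 1(b) forces $\kappa\ge k\ge0.9$, bounds $\kappa$ above, and keeps $a$ below $a_c$ by a fixed margin. Now apply Theorems 3(b) and 2(a). ∎

The gap between the first two rows is $\min(Q,\frac12)>0$ for every $\alpha>\rho$. Since $a_c>2$, part of the gain is already present for $2<a<a_c$. When $\alpha\le2\rho$, the best global minimiser is itself Bayes optimal to second order.

For fixed $\rho$ the excess is a second-order term, but it can dominate. Let $\rho\to0$ with $\sigma=1/\log(1/\rho)$. Then $\theta\to0$, $Q\to1$ and $\rho\tau^2/\Lambda\to0$. The three *total* errors are asymptotic to $\frac43\Lambda$, $\frac56\Lambda$ and $\frac13\Lambda$. The best RS tuning thus has $8/5$ times the error of the best global minimiser, and four times the Bayes error.

## 4. Derivation

The letter $C$ and the notation $O(\cdot)$ denote bounds depending only on $\alpha,\bar\rho,\xi,K$. We enlarge $K$ when needed to make the penalties admissible. We choose, in this order:

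- a small $\zeta>0$;
- $\epsilon>0$ such that $\delta=\delta(\epsilon)$ of Lemma 5 is at most $\zeta^3$;
- $\beta$ much smaller than $\epsilon\zeta^2$.

The notation $o(1)$ refers to the subsequent limit $\sigma,\theta\to0$. Since $\rho\tau=e^{-t^2/2}$,

$$\sigma=o(\theta),\qquad \Lambda=o(\tau^2),\qquad \rho\tau^4=o(\Lambda),\qquad \rho\theta=(\rho\tau)^{1+o(1)}. \tag{5}$$

### 4.1. The oracle and the design matrix

Let $S$ be the support of $x^0$, and call the indices outside $S$ *null*. Let $x^*$ be the least squares fit on $S$, and put

$$g^*=A^\top(y-Ax^*),\qquad w^*=x^*+g^*/Q.$$

Thus $g^*_S=0$ and $w^*_S=x^*_S$. For $U\subset\{1,\dots,N\}$, put $V=S\setminus U$, let $P_V$ be the projection onto the span of the columns in $V$, and define

$$\Gamma_U=A_U^\top(I-P_V)A_U,\qquad R_U=(A_V^\top A_V)^{-1}A_V^\top A_U .$$

**Lemma 5.** *Fix $\rho$, $\sigma$ and a small $\epsilon>0$, and let $N\to\infty$.*

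*(a) In probability, $|S|/N\to\rho$, $\|\Delta\|^2/M\to\sigma^2$, $\|y-Ax^*\|^2/M\to Q\sigma^2$ and $\|x^*-x^0\|^2/N\to\rho\tau^2$. The empirical laws of $w^*_S$ and $w^*_{S^c}$ converge, with their second moments, to $\mathcal N(0,1+\tau^2)$ and $\mathcal N(0,\tau^2)$.*

*(b) With probability tending to one, $\|A\|\le C$, and every $U$ with $|U|\le\epsilon N$ satisfies*

$$\|\Gamma_U-QI\|\le\delta,\qquad \|I+R_U^\top R_U-Q^{-1}I\|\le\delta,\qquad \delta=C\sqrt{\epsilon\log(1/\epsilon)} .$$

*(c) With probability tending to one, every $x$ with at most $(\bar\rho+\alpha)N/2$ nonzero entries satisfies $\|x-x^0\|\le C\|A(x-x^0)\|$.*

*Proof.* We use the standard Wishart facts that $\|A\|\le C$ and $\|(A_S^\top A_S)^{-1}\|\le C$ with probability tending to one, and that $|S|^{-1}\operatorname{tr}(A_S^\top A_S)^{-1}\to1/Q$.

(a) Given $A$ and $x^0$, the vector $x^*_S-x^0_S$ is centred Gaussian with covariance $\sigma^2(A_S^\top A_S)^{-1}$. Given $S$, the law of $x^*_S$ is rotation invariant, and $\|x_S^*\|^2/|S|\to1+\tau^2$. The residual is $(I-P_S)\Delta$. Given this residual, the null entries of $g^*$ are i.i.d. centred Gaussians with variance $\|y-Ax^*\|^2/M$. The assertions follow.

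(b) Fix $U$ and a unit vector $v$, and condition on $A_V$. Then $A_Uv\sim\mathcal N(0,I/M)$, and both $v^\top\Gamma_Uv$ and $\|R_Uv\|^2$ are quadratic forms in it. Their means are $1-|V|/M$ and $M^{-1}\operatorname{tr}(A_V^\top A_V)^{-1}$.

By eigenvalue interlacing, the Wishart facts for $S$ imply that, for all $V$ at once, the two forms have bounded operator norms and their means are $Q+O(\epsilon)$ and $Q^{-1}-1+O(\epsilon)$. For each $V$ these conditions involve only $A_V$. When they hold, a deviation of $\delta/4$ has conditional probability at most $2e^{-\delta^2N/C}$, by the Hanson–Wright inequality. Take a union bound over a $\frac14$-net of size $9^{|U|}$ and over the $e^{O(\epsilon\log(1/\epsilon))N}$ sets $U$.

(c) Condition on $x^0$. The vector $x-x^0$ lies in one of at most $2^N$ fixed subspaces of dimension at most $n=(\bar\rho+\alpha)N/2+1$. Their unit spheres have $u$-nets with at most $2^N(3/u)^n$ points in total. Each point $v$ satisfies $\mathbb P(\|Av\|\le u')\le(\sqrt e\,u')^M$. Take $u'=(C+1)u$, where $\|A\|\le C$. Since $n/M$ stays below a constant smaller than one, a sufficiently small constant $u$ makes the union bound tend to zero. ∎

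We work from now on where these conclusions hold. Two consequences of (a) are used repeatedly.

- On any interval $[-C\theta,C\theta]$, the numbers $w_i^*$ with $i\in S$ have asymptotic counting density $(1+o(1))\rho N/\sqrt{2\pi}$.
- For $u$ in a compact subset of $(0,\infty)$, the null set $\mathcal T_u=\{i\notin S:|w_i^*|\ge u\theta\}$ satisfies

$$N(\rho\tau)^{u^2+o(1)}\le|\mathcal T_u|\le N(\rho\tau)^{u^2},\qquad \|w^*_{\mathcal T_u}\|^2\le C\theta^2N(\rho\tau)^{u^2}. \tag{6}$$

In particular, $\|w^*_{\mathcal T_u}\|^2=o(N\Lambda)$ for fixed $u>1$.

The next lemma turns the statistical problem into a geometric one. Put $\mathcal D(x)=\|x-x^*\|^2/(N\Lambda)$.

**Lemma 6.** *Every estimator satisfies $|\mathcal E(\hat x)-\mathcal D(\hat x)|\le o(1)\,(1+\mathcal D(\hat x))$ with probability tending to one.*

*Proof.* Given $(y,A,S)$, the signal is Gaussian. Its mean is the ridge fit $x^r$ on $S$, and its covariance on $S$ is $\sigma^2(A_S^\top A_S+\sigma^2I)^{-1}\preceq I$. Hence $\|x^r-x^0\|^2/N=\rho\tau^2+O(\rho\sigma^4)$. The cross term $\langle\hat x-x^r,x^r-x^0\rangle$ is conditionally centred Gaussian with standard deviation at most $\|\hat x-x^r\|$, so it is negligible as $N\to\infty$. Finally, $\|x^r-x^*\|^2\le C\sigma^4\|x^*\|^2=o(N\Lambda)$. ∎

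### 4.2. Localisation

**Lemma 7.** *For an admissible penalty, every $x$ with $H(x)\le H(x^0)+\sigma^2N$ lies in $\mathcal B$.*

*Proof.* We have $C^{-1}\min(u^2,\theta^2)\le J(u)\le J_\infty\le C\theta^2$, and

$$\tfrac12\|y-Ax\|^2+\sum_iJ(x_i)\le|S|J_\infty+C\sigma^2N. \tag{7}$$

Let $L=\{i:|x_i|\ge q\ell\}$. Then $|L|\le|S|+o(N)$, while $\|x_{L^c}\|$ and $\|A(x-x^0)\|$ are $O(\theta\sqrt N)$. Lemma 5(c), applied to the restriction of $x$ to $L$, gives $\|x-x^0\|=O(\theta\sqrt N)$. The same bound holds for $\|x-x^*\|$.

An index in $S\setminus L$ has either $|x_i^*|\le\sqrt\theta$ or $|x_i-x_i^*|\ge\sqrt\theta/2$. Therefore $|S\setminus L|=o(N)$. Subtracting $|S\cap L|J_\infty$ from (7) gives

$$\tfrac12\|y-Ax\|^2+\sum_{i\notin S}J(x_i)=o(\theta^2N).$$

It follows that $|L\setminus S|=o(N)$, and that $\|x_{(S\cup L)^c}\|$ and $\|A(x-x^0)\|$ are $o(\theta\sqrt N)$. Lemma 5(c), now applied to the restriction to $S\cup L$, gives $\|x-x^0\|=o(\theta\sqrt N)$. ∎

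To obtain lower bounds over all tunings, we show that an accurate stationary point can only occur for parameters in a bounded range.

**Lemma 8.** *Suppose that $x$ is stationary for SCAD with some $\lambda>0$ and $a\in(1,\infty]$, and that $\mathcal D(x)\le2K$. Then $x\in\mathcal B$, $\kappa\ge\frac12$ and $a\kappa\le C$.*

*Proof.* The first assertion follows from (5). Put $d=x-x^*$, so that $\|g-g^*\|^2+\|d\|^2\le C\rho\theta^3N$.

If $\kappa<\frac12$, then $|g_i|\le\lambda$ gives $|g_i-g_i^*|\ge Q\theta/4$ on $\mathcal T_{3/4}$. This contradicts (6).

Next, at least $C^{-1}\rho N\min(a\lambda,1)$ indices in $S$ satisfy $\min(\lambda,1)/8\le|x_i^*|\le a\lambda/4$. For each of them, one of three things happens:

- $x_i=0$;
- $|x_i|>a\lambda/2$;
- $0<|x_i|\le a\lambda/2$, in which case $|g_i|\ge\lambda/2$.

In every case $|d_i|+|g_i|\ge\min(\lambda,1)/8$. Since $g_S^*=0$, summation gives $\min(\lambda,1)^2\min(a\lambda,1)\le C\theta^3$. Together with $\lambda\ge Q\theta/2$, this yields $a\lambda\le C\theta$. ∎

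### 4.3. Decoupling

In this subsection the coordinates may have different admissible penalties $J_i$, with a common $\lambda$. For a stationary point $x\in\mathcal B$, define

$$d=x-x^*,\qquad w=x+g/Q .$$

Stationarity says exactly that $x_i$ is a stationary point of $\varphi_{w_i}$. By (1), $|x_i-w_i|\le\ell$ and $|x_i|\le|w_i|$. We compare $w$ with $w^*$, using the sets

$$E=\{i:|w_i-w_i^*|>\zeta\ell\},\qquad T=\{i\in S:|w_i^*|\le(K+2)\ell\},\qquad F=\{i\notin S:x_i\ne0\},$$

and their union $U=E\cup T\cup F$.

**Proposition 9.** *We have $|U|\le\epsilon N/3$, and $|x_i|>q_i\ell$ for $i\in S\setminus U$. For every $U'\supset U$ with $|U'|\le\epsilon N$,*

$$g_{U'}=g^*_{U'}-\Gamma_{U'}d_{U'},\qquad d_{S\setminus U'}=-R_{U'}d_{U'}. \tag{8}$$

*Moreover,*

$$\|d\|^2=(Q^{-1}+O(\delta))\|d_U\|^2,\qquad \|Ad\|^2=(Q+O(\delta))\|d_U\|^2, \tag{9}$$

$$\ell^2|E|\le C\delta^2\zeta^{-2}\|d\|^2,\qquad \|d_E\|^2\le C\delta^2\zeta^{-2}\|d\|^2+o(N\Lambda). \tag{10}$$

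*If $F\setminus E\subset\mathcal T_{0.8}$, then*

$$|E|\le(\rho\tau)^{6/5}N. \tag{11}$$

*Proof.* We have $\|w-w^*\|^2\le C\|d\|^2\le C\beta\theta^2N$, so $|E|\le C\beta N/\zeta^2$. Also $|T|=O(\rho\theta N)$. By (1), each $i\in F$ has $|x_i|+|g_i|\ge\theta/C$. Both $\|x_F\|$ and $\|g\|$ are at most $C(\|x-x^0\|+\|\Delta\|)$, so $|F|\le C(\beta+o(1))N$. This bounds $|U|$. For $i\in S\setminus U$ we have $|w_i|>(K+1)\ell$, and hence $|x_i|>K\ell\ge q_i\ell$.

Put $V=S\setminus U'$. Then $g_V=g_V^*=0$, so $A_V^\top Ad=0$. Since $d$ is supported on $V\cup U'$, we obtain $d_V=-R_{U'}d_{U'}$ and $Ad=(I-P_V)A_{U'}d_{U'}$. This proves (8), and Lemma 5(b) gives (9).

By (8), $(w-w^*)_U=(I-\Gamma_U/Q)d_U$, so $\|(w-w^*)_U\|\le C\delta\|d\|$. This gives the first bound in (10). For the second, use

$$|d_i|\le\ell+|w_i-w_i^*|\quad(i\in S),\qquad |d_i|\le|w_i^*|+|w_i-w_i^*|\quad(i\notin S).$$

On $E$, both $\ell$ and $2\theta$ are at most $C|w_i-w_i^*|/\zeta$. The remaining contribution is $\|w^*_{\mathcal T_2}\|^2=o(N\Lambda)$.

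Finally, suppose that $F\setminus E\subset\mathcal T_{0.8}$. By (6), $\|d_{U\setminus E}\|^2\le C\theta^2(\rho\tau)^{0.64}N$. By (9) and (10), the same bound holds for $\|d\|^2$, and then $|U|\le(\rho\tau)^{0.63}N$. Apply Lemma 5(b) again with $\epsilon=(\rho\tau)^{0.63}$. The first bound in (10) improves to $|E|\le C\zeta^{-2}t^2(\rho\tau)^{1.27}N$, which gives (11). ∎

Stationarity alone does not say which branch of the one-dimensional problem is selected. For this we move one coordinate and refit the large ones.

**Lemma 10.** *Let $x\in\mathcal B$ be stationary.*

*(a) If $x$ is a global minimiser, or if $q_i-p_i\ge1$ for all $i$, then*

$$\varphi_{w_i}(x_i)\le\min\varphi_{w_i}+2\delta\ell^2\quad\text{for all }i. \tag{12}$$

*(b) If $x$ is a local minimiser for SCAD with $a\le a_c-\xi$, then no $|x_i|$ lies in $[\lambda,a\lambda]$.*

*Proof.* Fix $i$, and put $V=S\setminus(U\cup\{i\})$. Obtain $x'$ from $x$ by adding $h$ to $x_i$ and subtracting $h(A_V^\top A_V)^{-1}A_V^\top A_i$ from $x_V$. The penalties on $V$ are at their maxima, so they cannot increase, and $g_V=0$. Therefore

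$$H(x')-H(x)\le-g_ih+\tfrac12\gamma_ih^2+J_i(x_i+h)-J_i(x_i),\qquad \gamma_i=\|(I-P_V)A_i\|^2. \tag{13}$$

Lemma 5(b) gives $|\gamma_i-Q|\le\delta$. So the right side of (13) is at most $\varphi_{w_i}(x_i+h)-\varphi_{w_i}(x_i)+\delta h^2/2$.

For a global minimiser, take $h=\eta(w_i)-x_i$. Since $|h|\le2\ell$, we obtain (12). If $q_i-p_i\ge1$, then (12) follows from convexity of $\varphi_{w_i}$.

For (b), suppose that $|x_i|\in[\lambda,a\lambda]$, and take a small $h$ that keeps $|x_i+h|$ in this interval. The right side of (13) equals $\frac12(\gamma_i-\frac1{a-1})h^2$, which is negative. ∎

**Lemma 11.** *Let $u$ be a stationary point of $\varphi_w$ with $\varphi_w(u)\le\min\varphi_w+2\delta\ell^2$. Then*

$$\eta(w-\zeta\ell)-\zeta\ell\le u\le\eta(w+\zeta\ell)+\zeta\ell .$$

*Moreover, $u=0$ if $|w|\le k\theta-2\zeta\ell$.*

*Proof.* The function $m(w)=\min\varphi_w$ is locally Lipschitz, with $m'(w)=Q(w-\eta(w))$ almost everywhere. From $\varphi_{w'}(u)\ge m(w')$ we get

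$$\varphi_w(u)-m(w)\ge Q\int_w^{w'}(u-\eta(v))\,dv .$$

Take $w'=w\pm\zeta\ell$ and use the monotonicity of $\eta$. This gives the two bounds, with the outer terms $\zeta\ell$ replaced by the smaller quantity $2\delta\ell/(Q\zeta)\le\zeta\ell/K$.

If $|w|\le k\theta-2\zeta\ell$, it follows that $|u|\le\zeta\ell/K$. Were $u$ nonzero, (1) would give $|w|\ge(1-\zeta)\ell$. This is impossible, because $k\theta\le\ell$. ∎

### 4.4. Proof of Theorem 1

Let $x\in\mathcal B$ be stationary for a common admissible penalty, and suppose that (12) holds.

For $i\in T\setminus E$, Lemma 11 gives $|x_i-\eta(w_i^*)|\le\omega(w_i^*)$, where

$$\omega(v)=\eta(v+2\zeta\ell)-\eta(v-2\zeta\ell)+2\zeta\ell .$$

The integral of $\omega$ over $|v|\le(K+2)\ell$ telescopes and is $O(\zeta\ell^2)$. On $T\setminus E$ we also have $d_i=x_i-w_i^*$ and $|d_i|\le2\ell$. Using the counting density of $w_S^*$ and (2), we obtain

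$$\|d_{T\setminus E}\|^2=QN\Lambda\,(k^3c+O(\zeta))+O(\ell^2|E|).$$

This holds uniformly in the penalty, since the functions being summed have uniformly bounded variation. Combining it with (9) and (10) gives

$$(1+O(\zeta))\,\mathcal D(x)=k^3c+O(\zeta)+\frac{\|x_{F\setminus E}\|^2}{QN\Lambda}. \tag{14}$$

In particular, $\mathcal D(x)\ge k^3c-O(\zeta)$.

Suppose that $k\ge1+\xi$. Lemma 11 shows that $F\setminus E\subset\mathcal T_{1+\xi/2}$. On this set $|x_i|\le|w_i^*|+\zeta\ell$, so the last term in (14) is $o(1)$ by (6). Hence $\mathcal D(x)=k^3c+O(\zeta)$.

Suppose instead that $k\le1-\xi$. We have $\eta(v)\ge v-k\theta$ for $v\ge0$. By Lemma 11, each index in $\mathcal T_{1-\xi/2}$ either lies in $E$ or has $|x_i|\ge\xi\theta/4$. By (6) and (10), $\|d\|^2\ge C^{-1}\theta^2(\rho\tau)^{1-\xi/2}N$. Thus $\mathcal D(x)$ exceeds any given constant at weak noise.

Part (a) now follows from Lemmas 7, 10(a) and 6.

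For (b), there is nothing to prove when $\mathcal D(\hat x)>2K$, by Lemma 6. Otherwise Lemma 8 puts $\hat x$ in $\mathcal B$ and makes the penalty admissible with a larger $K$. Lemma 10(a) then gives (12). The two lower bounds just proved, applied with a smaller $\xi$, give the claim. ∎

### 4.5. Proof of Theorem 2

Let $\tilde\eta$ be any measurable function, and let $W_1\sim\mathcal N(0,1+\tilde\tau^2)$. Conditioning on whether $X=0$ gives

$$r=\frac{\rho\tilde\tau^2}{1+\tilde\tau^2}+G,\qquad G=(1-\rho)\,\mathbb E\,\tilde\eta(\tilde\tau Z)^2+\rho\,\mathbb E\Big(\tilde\eta(W_1)-\frac{W_1}{1+\tilde\tau^2}\Big)^2 . \tag{15}$$

Suppose that $\tilde\tau^2=\sigma^2+r/\alpha$. For the lower bounds we may assume that $r\le\rho\tau^2+2\Lambda$, so that $\tilde\tau=O(\tau)$. Substitution in (15) yields

$$r=\rho\tau^2+G/Q+O(\rho\tau^4). \tag{16}$$

Consequently $G=O(\Lambda)=o(\tau^2)$ and $\tilde\tau/\tau\to1$.

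*(a)* By Cauchy–Schwarz and (15), $\mathbb E[Z\tilde\eta(W)]/\tilde\tau=\rho+o(1)$. Thus $\tilde Q=Q+o(1)$.

Put $\tilde\ell=\lambda/\tilde Q$ and $\ell'=(1-\zeta)\theta$. We always have $|\tilde\eta(w)|\ge(|w|-\tilde\ell)_+$. If $\tilde\ell\le\ell'$, the first term of $G$ is therefore at least $\theta^2(\rho\tau)^{1-\zeta}$ at weak noise. This contradicts $G=O(\Lambda)$, so $\tilde\ell>\ell'$.

The existence condition in (4) implies that $\tilde\eta$ is soft thresholding on $|w|<(1+\tilde Q)\tilde\ell$. Hence $|w-\tilde\eta(w)|\ge\min(|w|,\ell')$ on $|w|<(1+\tilde Q)\ell'$, and

$$\mathbb E(\tilde\eta(W_1)-W_1)^2\ge(1-o(1))\sqrt{2/\pi}\;\ell'^3\big(\tfrac13+Q\big).$$

Replacing the subtracted $W_1$ by $W_1/(1+\tilde\tau^2)$ changes the $L^2$ norm by $O(\tau^2)=o(\theta^{3/2})$. Now (16) proves (a).

*(b)* Consider the box $|\tilde\tau^2/\tau^2-1|\le\zeta$, $|\tilde Q-Q|\le\zeta$. On it, $\tilde\eta$ is $C$-Lipschitz, vanishes for $|w|\le(1+\xi/2)\tilde\tau t$, and is the identity for $|w|\ge C\theta$. So $G=O(\Lambda)$, and both $\mathbb E\tilde\eta'(W)$ and $\mathbb E\tilde\eta'(W)^2$ equal $\rho+o(1)$.

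By Gaussian integration by parts, the right sides of (4) define a continuous map of the form

$$(\tilde\tau^2,\tilde Q)\mapsto\Big(\tau^2+\frac\rho\alpha(\tilde\tau^2-\tau^2)+o(\tau^2),\ Q+o(1)\Big).$$

It sends the box into itself, so Brouwer's theorem gives a solution. This solution has $\tilde Q=Q+o(1)$, and it satisfies the AT condition because $\rho\le\bar\rho<\alpha$. The first term of $G$ is $o(\Lambda)$, so (2) and (16) give its error.

*(c)* We use the following result of Barbier et al. [14]. Fix the prior and the noise variance, with design entries scaled by $N^{-1/2}$. For almost every sampling ratio, the minimum mean squared error converges to the value $r$ at a solution of $\tilde\tau^2=\sigma^2+r/\alpha$, where $\tilde\eta(W)=\mathbb E[X\mid W]$. Adding rows or reducing the noise cannot increase this error. Approximating from the more informative side and taking a limit point of the solutions, we see that for every $\alpha$ the limit inferior is at least the value $r$ at some such solution.

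Let $f_0$ and $f_1$ be the densities of $\tilde\tau Z$ and $W_1$, multiplied by $1-\rho$ and $\rho$ respectively. Minimising the integrand of $G$ pointwise gives

$$G\ge\int\frac{w^2}{(1+\tilde\tau^2)^2}\,\frac{f_0(w)f_1(w)}{f_0(w)+f_1(w)}\,dw .$$

On $|w|\le(1-\zeta)\theta$, the ratio $f_0/f_1$ tends uniformly to infinity. Hence $G\ge(1-o(1))\sqrt{2/\pi}\,\rho(1-\zeta)^3\theta^3/3$, and (16) completes the proof. ∎

### 4.6. Proof of Theorem 3

*(a)* Every global minimiser lies in $\mathcal B$, by Lemma 7. Let $x,x'\in\mathcal B$ be stationary, let $U'$ be the union of their sets $U$, and put $v=(x-x')_{U'}$. Since $J(u)+u^2/(2(a-1))$ is convex, (8) gives

$$-\frac{\|v\|^2}{a-1}\le\langle(g-g')_{U'},v\rangle=-v^\top\Gamma_{U'}v\le-(Q-\delta)\|v\|^2 .$$

As $Q-\delta>1/(a-1)$, we have $v=0$. The second identity in (8) then gives $x=x'$.

*(c)* We prove a version with coordinate-dependent penalties, which is also needed for (b). Let $x\in\mathcal B$ be a global minimiser for capped $\ell_1$ penalties with jumps at $z_i\ell$, where $aQ+\zeta\le z_i\le1+Q-\zeta$.

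Each $x_i$ is a stationary point of $\varphi_{w_i}$. It is therefore either the soft threshold of $w_i$, with value $\mathrm{Hub}(w_i)$, or equal to $w_i$, with value $\mathrm{Hub}(z_i\ell)$. The slope of $\mathrm{Hub}$ near $z_i\ell$ is at least $\ell/C$. So (12) leaves two alternatives:

$$\begin{aligned}&x_i\text{ is on the linear piece},&&|w_i|\le(z_i+\zeta/2)\ell,&&|x_i|<\lambda;\\ &x_i\text{ is on the constant piece},&&|w_i|\ge(z_i-\zeta/2)\ell,&&|x_i|>a\lambda.\end{aligned} \tag{17}$$

In either case the capped penalty and SCAD differ by a constant near $x_i$. Thus $x$ is a local minimiser for SCAD. Together with Lemma 7, this proves (c).

*(b), lower bound.* Let

$$I=\{i\in S:(aQ+4\zeta)\ell\le|w_i^*|\le(1+Q-4\zeta)\ell\}.$$

Since $(1+Q-aQ)\ell=\lambda(a_c-a)$, we have $|I|\log2=(1+O(\zeta))N\Sigma$.

For each $D\subset I$, choose a global minimiser $x^D$ for the capped penalties with $z_i=aQ+\zeta$ on $D$ and $z_i=1+Q-\zeta$ elsewhere. This objective lies below the one for $D=\emptyset$ by at most $C\theta^2|I|\le\sigma^2N$. Lemma 7 therefore gives $x^D\in\mathcal B$. By the preceding argument, $x^D$ is a local minimiser for SCAD.

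Null indices have $z_i>1$, and $\kappa\ge0.9$. So Lemma 11 gives $F\setminus E\subset\mathcal T_{0.8}$, and (11) holds.

For $i\in I\setminus E$, the alternatives (17) show that $i\in D$ exactly when $|x_i^D|>a\lambda$. The set $E$ is determined by the point $x^D$. Hence at most $2^{|E|}$ sets $D$ yield the same point, and

$$\log_2\mathcal N\ge|I|-(\rho\tau)^{6/5}N .$$

The last term is $o(N\Sigma)$.

*(b), upper bound.* Let $x\in\mathcal B$ be a local minimiser. By Lemma 10(b), each coordinate has one of four types: zero, in $(0,\lambda)$, in $(-\lambda,0)$, or larger than $a\lambda$ in absolute value. The types determine $x$. Indeed, they make the stationarity equations on the support linear, and the fewer than $M$ columns involved are almost surely independent.

For the first three types, $x_i$ is the soft threshold of $w_i$ and $|w_i|<(1+Q)\ell$. For the fourth, $x_i=w_i$ and $|w_i|>aQ\ell$. The assumption $\kappa\min(1,aQ)\ge1+\xi$ thus gives $F\setminus E\subset\mathcal T_{1+\xi/2}$, and (11) holds.

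The number of choices for $E$ and for the types on $E$ is at most $\exp(Ct^2(\rho\tau)^{6/5}N)=e^{o(N\Sigma)}$. Outside $E$ we count as follows.

- Allow four types for indices in $\mathcal T_{1+\xi/2}$, and for indices in $S$ with $|w_i^*|$ within $\zeta\ell$ of $\ell$, $aQ\ell$ or $(1+Q)\ell$. There are $O(\zeta\rho\theta N)$ such indices.
- Every other $i\in S$ with $aQ\ell<|w_i^*|<(1+Q)\ell$ has at most two possible types.
- The type of every remaining index is determined by $w^*_i$.

Hence $\log\mathcal N\le(1+O(\zeta))N\Sigma$. ∎

## 5. Approximate formula for cross-validation

Omitting a factor $\frac12$, the approximate leave-one-out error of [1] is

$$\mathrm{CV}=\frac1M\sum_{\mu=1}^M\frac{(y-A\hat x)_\mu^2}{(1-h_\mu)^2}.$$

Here $\hat S$ is the support of $\hat x$, and $h_\mu$ is the $\mu$th diagonal entry of $A_{\hat S}\big(A_{\hat S}^\top A_{\hat S}+\operatorname{diag}J''(\hat x_{\hat S})\big)^{-1}A_{\hat S}^\top$. Its target is the prediction error $\sigma^2+\|\hat x-x^0\|^2/M$.

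The formula was derived in [1] for the RS phase. At the precision needed to compare the tunings above, it remains valid beyond that phase.

**Proposition 12.** *Let $\hat x$ be a SCAD global minimiser with $a\le a_c-\xi$ and $1+\xi\le k\le K$, selected as a function of $(A^\top A,A^\top y)$. At weak noise,*

$$\big|\mathrm{CV}-\sigma^2-\|\hat x-x^0\|^2/M\big|\le\xi\Lambda .$$

*Proof.* By Lemma 10(b), $J''$ vanishes on the active coordinates. Thus $h_\mu$ is a diagonal entry of the projection $P_{\hat S}$.

We use the rotation argument of Bellec [15]. Replacing $(A,\Delta)$ by $(OA,O\Delta)$, with $O$ orthogonal, preserves the law of the data and leaves $\hat x$ unchanged. Given its rank, $P_{\hat S}$ is therefore a uniformly random projection. Concentration on the sphere gives $\max_\mu|h_\mu-|\hat S|/M|\to0$ in probability.

As in section 4.4, $F\setminus E\subset\mathcal T_{1+\xi/2}$ and $\|d\|^2=O(N\Lambda)$. By (6) and (11), $|U|=O(\rho\theta N)$ and $\|g_F^*\|^2=o(N\Lambda)$. Hence $1-h_\mu=Q+O(\rho\theta)$ for all $\mu$. Using (9),

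$$\|y-A\hat x\|^2=\|y-Ax^*\|^2-2\langle g_F^*,d_F\rangle+\|Ad\|^2=MQ\sigma^2+Q^2\|d\|^2+(O(\delta)+o(1))N\Lambda .$$

Since $\tau^2\rho\theta=o(\Lambda)$, we obtain $\mathrm{CV}=\tau^2+\|d\|^2/M+(O(\delta)+o(1))\Lambda$. By Lemma 6 and the identity $\sigma^2+\rho\tau^2/\alpha=\tau^2$, the prediction error equals $\tau^2+\|d\|^2/M+o(\Lambda)$. ∎

## 6. Conclusion

For a Gaussian design, a Bernoulli–Gaussian signal and any $\alpha>\rho$, restricting SCAD to the RS phase loses accuracy at weak noise. The cause is the linear piece of the penalty. While the one-dimensional problem is convex, this piece shrinks every coefficient between $\ell$ and $(1+Q)\ell$ by the full amount $\ell$. That shrinkage accounts for the term $Q$ in $\frac13+Q$. At a fixed threshold it can be reduced only by making the one-dimensional problem bistable, and bistability produces the local minima counted in Theorem 3.

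The results are asymptotic. We have not computed the noise threshold, and we make no claim about the particular noise levels plotted in [1]. Uniqueness of stationary points is proved only in $\mathcal B$. We have not determined the overlap distribution below $a_c$, nor given an efficient algorithm for the global minimiser. It also remains open which local minimum is reached by annealing in $\lambda$. By Theorems 3(c) and 1(a), this choice affects the excess error at leading order.

Finally, MCP has no linear piece. Theorem 1(a) gives $c=\max(1,aQ)/3$ for it, so the Bayes constant $\frac13$ is approached as $a\downarrow1/Q$, while the one-dimensional problem is still convex. Although the two penalties have similar phase diagrams, only SCAD has to leave the convex side to reach its best constant.
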